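\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\alph*),font=\normalfont}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Bm}{\mathcal{B}^{m}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Mean-Variance Portfolio Selection without a Limiting Distribution:
Online Correction, Exact Regret, and a Threshold at Sharpe Ratio One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solving the Markowitz problem anew at every period is known to match the
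best constant portfolio if the empirical distribution of returns converges
and its limit has a nonsingular covariance matrix. This paper removes both
assumptions and determines the exact cost of doing so. Let $\alpha$ be the
risk aversion, $\omega$ the limiting oscillation of the mean return of the
best portfolio in hindsight, and $\theta$ the upper limit of the largest
per-period Sharpe ratio of a zero-cost position. On every bounded sequence
of returns, an explicit strategy has limiting regret at most
$\alpha\omega^{2}/(2+\theta^{-2})$ in empirical Mean-Variance utility. If
the sample means converge, with arbitrary covariances, a second version has
limiting regret at most $\frac{\alpha}{4}\omega^{2}(1-\theta^{-2})_{+}^{2}$.
Neither version is given $\theta$ or $\omega$. For all positive values of
these parameters, both bounds are the best possible among strategies that
are consistent in convergent markets.

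It follows that, when only the means converge, Hannan consistency can be
guaranteed exactly up to $\theta=1$. The plug-in Markowitz strategy fails
there even for arbitrarily small $\theta$. With arbitrarily light damping,
the new strategies also keep the known limits of utility, Sharpe ratio, and
growth rate in convergent markets, now with redundant assets allowed.
\end{abstract}
\begin{center}
{\small\textit{Keywords}: Online Learning, Mean-Variance Portfolio, Hannan
Consistency, Non-Stationary Volatility, Efficient Frontier.}
\end{center}

\section{Introduction}

This paper studies an investor who rebalances a long-only portfolio over
an unlimited horizon and is judged by the Mean-Variance (M-V) criterion of
\citet{Markowitz1952}: the mean of the realized returns minus $\alpha$
times their variance. The benchmark is the best constant portfolio in
hindsight, and nothing is assumed about how returns are generated.
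\citet[Theorem~1]{Lam2024} shows that the plug-in strategy, which holds the
M-V portfolio of the data seen so far, reproduces the utility, Sharpe
ratio, and growth rate of this benchmark. That theorem needs the empirical
distribution to converge to a limit with positive definite covariance, and
the paper closes by asking about consistency in the sense of
\citet{Hannan1957} when convergence is dropped. The question matters
because a succession of long calm and turbulent spells already prevents
convergence, even if expected returns never change.

For the growth rate no such assumption is needed \citep{Cover1991}. The
same is true when a variance is charged separately in each period, as in
\citet{Warmuth2012}. The variance of the realized returns, however, is not
additive over time: moving between portfolios with different means creates
variance of its own. Related costs are studied for independent rewards by
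\citet{Sani2012} and \citet{Vakili2018}. For arbitrary sequences,
\citet{EvenDar2006} prove that vanishing regret is impossible for the
Sharpe ratio and for the mean minus the standard deviation. On the positive
side, \citet{Uziel2017} treat constrained objectives for stationary ergodic
data, and \citet{Bernstein2014} approach nonconvex targets against
empirically stationary opponents, with a convexified target against less
restricted ones. These results do not say how much M-V utility must be lost
in a market that never settles, or when the loss is zero.

We answer both questions by adding to the Markowitz objective a correction
that depends on the investor's own realized mean. Several ingredients are
borrowed. Handling a variance through an auxiliary scalar goes back to the
embedding of \citet{LiNg2000}. Playing the comparator that maximizes a
regularized regret is in the tradition of \citet{Blackwell1956} and of
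following the regularized leader \citep{ShalevShwartz2012}. Our lower
bounds use two-phase markets, as \citet{EvenDar2006} do. To our knowledge,
the correction, its online tuning, the two exact regret formulas, and the
threshold are new.

\smallskip
\textbf{Paper organization and main results}. The sections and their
results are as follows.
\begin{description}[font=\normalfont\itshape]
\item[Section 2:] The regret is defined, together with two characteristics
of a bounded sequence of returns, its oscillation $\omega$ and its slope
$\theta$.
\item[Section 3.1:] A corrected strategy is constructed in two versions,
and its basic inequality is proved.
\item[Section 3.2:] The limiting regret is at most
$\alpha\omega^{2}/(2+\theta^{-2})$ in every market, and at most
$\frac{\alpha}{4}\omega^{2}(1-\theta^{-2})_{+}^{2}$ when the means converge
(Theorem~\ref{thm:upper}). The markets of Lam's theorem have $\omega=0$,
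and damped versions recover all three of its limits without positive
definiteness.
\item[Section 3.3:] Both formulas are exact (Theorem~\ref{thm:lower}).
With convergent means, the threshold for consistency is therefore
$\theta=1$, and the plug-in strategy fails below it.
\item[Section 4:] Consistency holds almost surely in a class of stochastic
markets with non-stationary volatility.
\end{description}

\section{Model settings and problem formalization}

There are $m\geq2$ assets, with gross returns $x_{n}\in\mathbb{R}_{++}^{m}$
in period $n$. A \emph{market} is a sequence $x_{1}^{\infty}$ with
$D\coloneqq\sup_{n}\|x_{n}\|<\infty$, the norm being Euclidean. The investor
need not know $D$. A \emph{strategy} $(b_{n})$ chooses $b_{n}$ in the simplex
$\Bm$ as a function of $x_{1},\dots,x_{n-1}$ and earns
$y_{n}\coloneqq\ip{b_{n}}{x_{n}}$. We fix a risk aversion $\alpha>0$; the
case $\alpha=0$ is the classical problem with linear rewards. Put
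\[
M_{n}\coloneqq\frac1n\sum_{t=1}^{n}y_{t},\qquad
V_{n}\coloneqq\frac1n\sum_{t=1}^{n}(y_{t}-M_{n})^{2},\qquad
U_{n}\coloneqq M_{n}-\alpha V_{n}.
\]
The empirical Sharpe ratio is $Sh_{n}\coloneqq M_{n}/\sqrt{V_{n}}$, and the
growth rate is $W_{n}\coloneqq n^{-1}\sum_{t\leq n}\log y_{t}$. Let $P_{n}$ be
the empirical distribution of $x_{1},\dots,x_{n}$, with mean $\mu_{n}$ and
covariance matrix $\Sigma_{n}$. A constant portfolio $b$ has utility
\[
L_{n}(b)\coloneqq\ip{b}{\mu_{n}}-\alpha\ip{b}{\Sigma_{n}b},
\]
and $b_{n}^{*}$ denotes any maximizer of $L_{n}$ over $\Bm$.

\subsection{Regret of a strategy and two characteristics of a market}

The \emph{regret} is $R_{n}\coloneqq L_{n}(b_{n}^{*})-U_{n}$. A strategy is
(Hannan) \emph{consistent} in a market if $\limsup_{n}R_{n}\leq0$, so beating
the benchmark is allowed. A market is \emph{convergent} if $P_{n}$ converges
weakly to some $P_{\infty}$ with positive definite covariance. In such a
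market, by Theorem~1 of \citet{Lam2024}, the quantities $U_{n}$, $Sh_{n}$,
and $W_{n}$ of the \emph{plug-in strategy} $b_{n+1}=b_{n}^{*}$ tend to their
values for the M-V portfolio of $P_{\infty}$. The claim about $W_{n}$ rests
on Lemma~2 there, which takes the portfolio returns to be bounded away from
zero.

When the covariance is singular the M-V portfolio need not be unique, but
its mean return is.

\begin{lem}\label{lem:growth}
Let $0\preceq\Sigma\preceq D^{2}I$, and let $b^{*}$ maximize
$L(b)=\ip{b}{\mu}-\alpha\ip{b}{\Sigma b}$ over $\Bm$. For $b\in\Bm$ put
$d=b-b^{*}$ and $\Delta=L(b^{*})-L(b)$. Then
\[
\alpha\ip{d}{\Sigma d}\leq\Delta\qquad\text{and}\qquad
|\ip{d}{\mu}|\leq\Delta+2D\sqrt{\alpha\Delta}.
\]
Moreover, $c(\mu,\Sigma)\coloneqq\ip{b^{*}}{\mu}$ does not depend on the
maximizer and is continuous in $(\mu,\Sigma)$.
\end{lem}
\begin{proof}
We have $\Delta=-\ip{\nabla L(b^{*})}{d}+\alpha\ip{d}{\Sigma d}$, and the
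first term is nonnegative by optimality. The second inequality follows from
$\ip{d}{\mu}=-\Delta+\alpha\ip{d}{\Sigma(b+b^{*})}$ and the Cauchy--Schwarz
inequality. Taking $\Delta=0$ shows that $c$ is well defined. It is
continuous because, along a convergent sequence of parameters, every
cluster point of maximizers is a maximizer for the limit.
\end{proof}

\begin{defn}
A vector $d\in\mathbb{R}^{m}$ is a \emph{zero-cost position} if
$\sum_{j}d_{j}=0$. Let $\theta(\mu,\Sigma)$ be the least $t\geq0$ such that
$\ip{d}{\mu}^{2}\leq t^{2}\ip{d}{\Sigma d}$ for all zero-cost $d$, or
$\infty$ if there is no such $t$. Write
$c_{n}\coloneqq c(\mu_{n},\Sigma_{n})$ and
$\theta_{n}\coloneqq\theta(\mu_{n},\Sigma_{n})$. The \emph{oscillation} and
the \emph{slope} of a market are
\[
\omega\coloneqq\limsup_{n\to\infty}c_{n}-\liminf_{n\to\infty}c_{n},
\qquad\theta\coloneqq\limsup_{n\to\infty}\theta_{n}\in[0,\infty].
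\]
\end{defn}

\begin{rem*}
For positive definite $\Sigma$, the number $\theta(\mu,\Sigma)$ is continuous
in $(\mu,\Sigma)$ and is the slope of the asymptote of the unconstrained
efficient frontier \citep{Merton1972}. It is a Sharpe ratio \emph{per
period}. With daily data, $\theta\leq1$ only excludes long-short positions
whose annualized Sharpe ratio, over the whole history, exceeds
$\sqrt{252}\approx16$. Both characteristics concern cumulative moments, and
neither restricts a single period.
\end{rem*}

\section{Strategies and exact regret in deterministic market}

Throughout, $K$ denotes finite constants that do not depend on time and may
change from line to line. All $o(\cdot)$ terms are uniform over portfolios.

\subsection{Online correction algorithm for arbitrary market}

\textbf{Strategy proposal with corrected utility}. Choose a damping level
$\eps\geq0$ and one of two versions, I or II. Version~I is meant for
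arbitrary markets and version~II for markets with convergent means. Set
\[
\kappa(t)\coloneqq\frac{1}{(1+\eps)t^{2}+\eps}\in[0,\infty],\qquad
h_{n}\coloneqq\frac{1}{(n+1)\log(n+1)},
\]
so that $\sum_{n}h_{n}=\infty$ and $nh_{n}\to0$. After period $n$ the
investor updates three scalars. The first two are
\[
s_{1}\coloneqq0,\quad s_{n}\coloneqq\min\{\kappa(\theta_{n}),\,s_{n-1}+h_{n}\},
\qquad
\eta_{n}\coloneqq\begin{cases}1&\text{in version I},\\
\frac12(1-s_{n})_{+}&\text{in version II}.\end{cases}
\]
The third is a reference return. Put $a_{1}\coloneqq c_{1}$ and, for
$n\geq2$, with $j_{n}\coloneqq(\eta_{n}-\eta_{n-1})_{+}$ and $0/0\coloneqq0$,
\begin{equation}\label{eq:a}
\begin{gathered}
\bar a_{n}\coloneqq a_{n-1}+h_{n}(c_{n}-a_{n-1}),\qquad
p_{n}\coloneqq\operatorname{median}\{\bar a_{n},c_{n},M_{n}\},\\
a_{n}\coloneqq\bar a_{n}+\frac{j_{n}}{\eta_{n}}(p_{n}-\bar a_{n}).
\end{gathered}
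\end{equation}
Further, let
\[
\nu_{n}\coloneqq\frac1n\sum_{t=1}^{n}\mu_{t},\qquad
\delta_{n}\coloneqq(1-\eta_{n})(\mu_{n}-\nu_{n}),\qquad
A_{n}\coloneqq\sqrt n+2\alpha\max_{t\leq n}t\|\mu_{t}\|\|\delta_{t}\|,
\]
and write $e_{n}(b)\coloneqq\ip{b}{\mu_{n}}-M_{n}$. The \emph{corrected
utility} is
\begin{equation}\label{eq:J}
J_{n}(b)\coloneqq L_{n}(b)+\alpha s_{n}e_{n}(b)^{2}
-2\alpha\big(\eta_{n}(M_{n}-a_{n})+\ip{b}{\delta_{n}}\big)e_{n}(b)
-\frac{A_{n}}{n}\|b\|^{2},
\end{equation}
and the strategy is
\begin{equation}\label{eq:strategy}
b_{1}\coloneqq(1/m,\dots,1/m),\qquad
b_{n+1}\coloneqq\operatorname*{argmax}_{b\in\Bm}J_{n}(b).
\end{equation}
In version~I these formulas simplify to $a_{n}=\bar a_{n}$, $\delta_{n}=0$,
and $A_{n}=\sqrt n$.

\begin{rem*}
The key term is $+\alpha s_{n}e_{n}(b)^{2}$. It asks the investor to lead
each constant portfolio by a margin that grows with the distance between
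their means. For $s_{n}\geq1$ this margin pays in full for the variance
created by a later move to that portfolio. The term is convex, so the
curvature of $L_{n}$ permits it only up to $s_{n}=\theta_{n}^{-2}$. Any
shortfall is covered by the pull of strength $\eta_{n}$ towards $a_{n}$.
\end{rem*}

The next lemma collects the properties of the parameters. Part~(d) shows
that \eqref{eq:strategy} is a strictly concave quadratic program.

\begin{lem}\label{lem:parameters}
In every market and for both versions:
\begin{enumerate}
\item $s_{n}+2\eta_{n}\geq1$, $s_{n}=O(\log\log n)$, and
$\liminf_{n}s_{n}\geq\kappa(\theta)$.
\item $(a_{n})$ is bounded, and its limit points lie in
$[\liminf_{n}c_{n},\limsup_{n}c_{n}]$.
\item $\sum_{t=2}^{n}t|\eta_{t}-\eta_{t-1}|=O(n)$. If $\eps>0$, then also
$s_{n}\leq1/\eps$ and $\sum_{t=2}^{n}t|s_{t}-s_{t-1}|=O(n)$.
\item $J_{n}$ is strictly concave on $\Bm$, and for $b\in\Bm$ and
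$d=b-b_{n+1}$,
\[
J_{n}(b_{n+1})-J_{n}(b)\geq\frac{\alpha\eps}{1+\eps}\ip{d}{\Sigma_{n}d}
+\frac{\|d\|^{2}}{\sqrt n}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) The first two claims follow from the definitions. If
$k<\kappa(\theta)$, then $s_{n}\geq\min\{k,s_{n-1}+h_{n}\}$ for all large $n$.
Since $\sum h_{n}=\infty$, eventually $s_{n}\geq k$.

(b) Both $p_{n}$ and $a_{n}$ lie between $\bar a_{n}$ and $c_{n}$. Hence
$a_{n}=(1-\lambda_{n})a_{n-1}+\lambda_{n}c_{n}$ with
$\lambda_{n}\in[h_{n},1]$. So $a_{n}$ is a convex combination of
$c_{1},\dots,c_{n}$ in which the weight of each fixed $c_{t}$ tends to zero.

(c) Suppose $0\leq f_{t}\leq C$ and $f_{t}-f_{t-1}\leq h_{t}$. By
$|z|=2z_{+}-z$ and summation by parts,
\[
\sum_{t=2}^{n}t|f_{t}-f_{t-1}|\leq2\sum_{t=2}^{n}th_{t}
+2f_{1}+\sum_{t=2}^{n-1}f_{t}-nf_{n}=O(n).
\]
Apply this to $f_{t}=1-\eta_{t}$ and, if $\eps>0$, to
$f_{t}=s_{t}\leq\kappa(\theta_{t})\leq1/\eps$.

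(d) Since $s_{n}$ is finite and at most $\kappa(\theta_{n})$, every
zero-cost $d$ satisfies
\begin{equation}\label{eq:curvature}
s_{n}\ip{d}{\mu_{n}}^{2}\leq\frac{\ip{d}{\Sigma_{n}d}}{1+\eps}.
\end{equation}
The quadratic part of $J_{n}$ in the direction $d$ is therefore
\[
-\alpha\ip{d}{\Sigma_{n}d}+\alpha s_{n}\ip{d}{\mu_{n}}^{2}
-2\alpha\ip{d}{\delta_{n}}\ip{d}{\mu_{n}}-\frac{A_{n}}{n}\|d\|^{2}
\leq-\frac{\alpha\eps}{1+\eps}\ip{d}{\Sigma_{n}d}-\frac{\|d\|^{2}}{\sqrt n}.
\]
First-order optimality of $b_{n+1}$ gives the claim.
\end{proof}

\begin{lem}\label{lem:potential}
Run version~I in any market, or version~II in a market where $\mu_{n}$
converges. Then
\[
\limsup_{n\to\infty}\Big(\max_{b\in\Bm}J_{n}(b)-U_{n}\Big)\leq0.
\]
\end{lem}
\begin{proof}
In both cases $\delta_{n}\to0$, $(1-\eta_{n-1})(\mu_{n}-\nu_{n-1})\to0$, and
$A_{n}=o(n)$. Thus
\begin{equation}\label{eq:phi}
\begin{gathered}
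J_{n}(b)=L_{n}(b)+\alpha\phi_{n}(\ip{b}{\mu_{n}})+o(1),\\
\phi_{n}(z)\coloneqq s_{n}(z-M_{n})^{2}-2\eta_{n}(M_{n}-a_{n})(z-M_{n}).
\end{gathered}
\end{equation}
For a triple $\tau=(s,\eta,a)$ define
\begin{align*}
\Gamma_{n}(b;\tau)&\coloneqq\eta(M_{n}-a)+(1-\eta)\ip{b}{\mu_{n}-\nu_{n}},\\
G_{n}(b;\tau)&\coloneqq n\big(L_{n}(b)-U_{n}+\alpha s\,e_{n}(b)^{2}
-2\alpha\Gamma_{n}(b;\tau)e_{n}(b)\big).
\end{align*}
With $\tau_{n}=(s_{n},\eta_{n},a_{n})$, we must bound
\[
\Phi_{n}\coloneqq n\big(J_{n}(b_{n+1})-U_{n}\big)
=G_{n}(b_{n+1};\tau_{n})-A_{n}\|b_{n+1}\|^{2}
\]
from above by $o(n)$. Fix $n\geq2$ and let $b=b_{n+1}$. We pass from
$\Phi_{n-1}$ to $\Phi_{n}$ in two steps.

\emph{Step 1: the new observation.} Keep $\tau=(s,\eta,a)=\tau_{n-1}$ fixed,
and put
\[
r=\frac{n-1}{n},\qquad e=e_{n-1}(b),\qquad\xi=y_{n}-M_{n-1},\qquad
w=\ip{b-b_{n}}{x_{n}}.
\]
Then $\ip{b}{x_{n}-\mu_{n-1}}=\xi-e+w$ and $ne_{n}(b)=(n-1)e+w$. Use the
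recursion $nV_{n}=(n-1)V_{n-1}+r\xi^{2}$ of \citet{Welford1962}, and the same
recursion for the constant portfolio $b$. Omitting the arguments of
$\Gamma$, we get
\begin{align*}
n(L_{n}(b)-U_{n})-(n-1)(L_{n-1}(b)-U_{n-1})
 &=w-\alpha r\big((\xi-e+w)^{2}-\xi^{2}\big),\\
ne_{n}(b)^{2}-(n-1)e^{2}&=-re^{2}+2rew+w^{2}/n,\\
n\Gamma_{n}e_{n}(b)-(n-1)\Gamma_{n-1}e
 &=re\cdot n(\Gamma_{n}-\Gamma_{n-1})+\Gamma_{n}w,
\end{align*}
where
$n(\Gamma_{n}-\Gamma_{n-1})=\xi+(1-\eta)\big(w-e-\ip{b}{\mu_{n}-\nu_{n-1}}\big)$.
Combine the three lines with weights $1$, $\alpha s$, and $-2\alpha$. The
terms in $\xi e$ cancel, and
\begin{align*}
G_{n}(b;\tau)-G_{n-1}(b;\tau)\leq{}&\alpha r(1-s-2\eta)e^{2}\\
&+2\alpha r(1-\eta)e\ip{b}{\mu_{n}-\nu_{n-1}}+K(1+s)\|b-b_{n}\|.
\end{align*}
The first term is nonpositive by Lemma~\ref{lem:parameters}(a), and the
second is $o(1)$. By Lemma~\ref{lem:parameters}(d),
\[
G_{n-1}(b;\tau)-A_{n-1}\|b\|^{2}\leq\Phi_{n-1}-\sqrt{n-1}\,\|b-b_{n}\|^{2}.
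\]
Add these inequalities, use $A_{n}\geq A_{n-1}$, and maximize over
$\|b-b_{n}\|$. This gives
\begin{equation}\label{eq:step1}
G_{n}(b;\tau_{n-1})-A_{n}\|b\|^{2}\leq\Phi_{n-1}
+\frac{K(1+s_{n-1})^{2}}{\sqrt{n-1}}+o(1)=\Phi_{n-1}+o(1).
\end{equation}

\emph{Step 2: the new parameters.} Now put $\ell=\ip{b}{\mu_{n}}$ and
$e=\ell-M_{n}$. The quantity
$H_{n}\coloneqq(G_{n}(b;\tau_{n})-G_{n}(b;\tau_{n-1}))/(\alpha n)$ equals
\[
(s_{n}-s_{n-1})e^{2}
-2\big(\eta_{n}(M_{n}-a_{n})-\eta_{n-1}(M_{n}-a_{n-1})\big)e
+2(\eta_{n}-\eta_{n-1})\ip{b}{\mu_{n}-\nu_{n}}e.
\]
We claim that
\begin{equation}\label{eq:step2}
H_{n}\leq Kh_{n}+j_{n}\,o(1).
\end{equation}
If $j_{n}=0$, this follows from $s_{n}-s_{n-1}\leq h_{n}$,
$|\eta_{n}-\eta_{n-1}|\leq h_{n}/2$, and $|a_{n}-a_{n-1}|\leq Kh_{n}$.

If $j_{n}>0$, we are in version~II, so $\mu_{n}-\nu_{n}\to0$ and
$s_{n}-s_{n-1}\leq-2j_{n}$. By \eqref{eq:a},
$\eta_{n}a_{n}=\eta_{n-1}\bar a_{n}+j_{n}p_{n}$. Hence
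\[
\eta_{n}(M_{n}-a_{n})-\eta_{n-1}(M_{n}-a_{n-1})
=j_{n}(M_{n}-p_{n})-\eta_{n-1}(\bar a_{n}-a_{n-1}),
\]
and so
\[
H_{n}\leq-2j_{n}(\ell-M_{n})(\ell-p_{n})+Kh_{n}+j_{n}\,o(1).
\]
The first term is nonpositive unless $\ell$ lies strictly between $p_{n}$
and $M_{n}$. Suppose that $p_{n}<\ell<M_{n}$. Then
$p_{n}=\max\{\bar a_{n},c_{n}\}$, so $a_{n}<M_{n}$ and $\phi_{n}$ is
nonincreasing on $(-\infty,M_{n}]$. As $c_{n}\leq p_{n}<\ell$, we have
$\phi_{n}(\ell)\leq\phi_{n}(c_{n})$. Now $J_{n}(b)\geq J_{n}(b_{n}^{*})$ and
\eqref{eq:phi} give $L_{n}(b_{n}^{*})-L_{n}(b)\leq o(1)$. By
Lemma~\ref{lem:growth}, $|\ell-p_{n}|\leq|\ell-c_{n}|=o(1)$. If instead
$M_{n}<\ell<p_{n}$, then $p_{n}=\min\{\bar a_{n},c_{n}\}$ and $\phi_{n}$ is
nondecreasing on $[M_{n},\infty)$, and the same argument applies. This
proves \eqref{eq:step2}.

Together, \eqref{eq:step1} and \eqref{eq:step2} give
$\Phi_{n}\leq\Phi_{n-1}+Knh_{n}+(1+nj_{n})\,o(1)$. We have $nh_{n}\to0$, and
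$\sum_{t\leq n}tj_{t}=O(n)$ by Lemma~\ref{lem:parameters}(c). Summing over
time yields $\Phi_{n}\leq o(n)$.
\end{proof}

\subsection{Guarantees for utility, Sharpe ratio, and growth rate}

In the following theorem, note that $\kappa(\theta)=\theta^{-2}$ when
$\eps=0$.

\begin{thm}\label{thm:upper}
Consider the strategy \eqref{eq:strategy} with any $\alpha>0$ and
$\eps\geq0$.
\begin{enumerate}
\item In every market, version~I satisfies
\[
\limsup_{n\to\infty}R_{n}\leq\frac{\alpha\omega^{2}}{2+\kappa(\theta)}.
\]
\item In every market where $\mu_{n}$ converges, version~II satisfies
\[
\limsup_{n\to\infty}R_{n}\leq\frac{\alpha\omega^{2}}{4}
\big(1-\kappa(\theta)\big)_{+}^{2}.
\]
\item Let $\eps>0$ and $(\mu_{n},\Sigma_{n})\to(\mu,\Sigma)$, where $\Sigma$
may be singular. For either version and any maximizer $b^{*}$ of
$L(b)=\ip{b}{\mu}-\alpha\ip{b}{\Sigma b}$ over $\Bm$,
\begin{equation}\label{eq:tracking}
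\frac1n\sum_{t=1}^{n}\big(y_{t}-\ip{b^{*}}{x_{t}}\big)^{2}\to0.
\end{equation}
Consequently $U_{n}\to L(b^{*})$, and
$Sh_{n}\to\ip{b^{*}}{\mu}/\ip{b^{*}}{\Sigma b^{*}}^{1/2}$ if the denominator
is positive. If $y_{t}$ and $\ip{b^{*}}{x_{t}}$ are bounded away from zero,
then $W_{n}-n^{-1}\sum_{t\leq n}\log\ip{b^{*}}{x_{t}}\to0$, so that
$W_{n}\to\mathbb{E}^{P_{\infty}}\log\ip{b^{*}}{X}$ whenever
$P_{n}\to P_{\infty}$ weakly.
\end{enumerate}
\end{thm}
\begin{proof}
For (a) and (b), apply Lemma~\ref{lem:potential} and \eqref{eq:phi} at
$b_{n}^{*}$. With $e=c_{n}-M_{n}$ we have $M_{n}-a_{n}=(c_{n}-a_{n})-e$, so
\[
R_{n}\leq\alpha\big(2\eta_{n}(c_{n}-a_{n})e-(2\eta_{n}+s_{n})e^{2}\big)+o(1)
\leq\frac{\alpha\eta_{n}^{2}}{2\eta_{n}+s_{n}}(c_{n}-a_{n})^{2}+o(1).
\]
The ratio $\eta_{n}^{2}/(2\eta_{n}+s_{n})$ is $1/(2+s_{n})$ in version~I and
$\frac14(1-s_{n})_{+}^{2}$ in version~II. Lemma~\ref{lem:parameters} gives
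$\liminf s_{n}\geq\kappa(\theta)$ and $\limsup|c_{n}-a_{n}|\leq\omega$, which
proves both bounds.

For (c), put $c=\ip{b^{*}}{\mu}$. Then $c_{n}\to c$ and $a_{n}\to c$ by
Lemmas~\ref{lem:growth} and~\ref{lem:parameters}(b). The vectors
$\pi_{n}\coloneqq(s_{n},\eta_{n},M_{n})$ are bounded. By
Lemma~\ref{lem:parameters}(c) and $|M_{t}-M_{t-1}|\leq K/t$,
\begin{equation}\label{eq:variation}
\sum_{t=2}^{n}t\|\pi_{t}-\pi_{t-1}\|\leq Kn.
\end{equation}
Equation \eqref{eq:phi} becomes
\begin{equation}\label{eq:Jlimit}
J_{n}(b)=L(b)+\alpha s_{n}(\ip{b}{\mu}-M_{n})^{2}
-2\alpha\eta_{n}(M_{n}-c)(\ip{b}{\mu}-M_{n})+o(1).
\end{equation}
Let $\Pi$ be the orthogonal projection onto the range of $\Sigma$.
Convergence of the moments gives
\begin{equation}\label{eq:kernel}
\frac1n\sum_{t=1}^{n}\|(I-\Pi)(x_{t}-\mu)\|^{2}\to
\operatorname{tr}\big((I-\Pi)\Sigma\big)=0.
\end{equation}

\emph{Step 1: $\Xi_{n}\coloneqq\sum_{t=1}^{n}\ip{b_{t+1}}{x_{t+1}-\mu}$ is
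$o(n)$.} For any $t$ and $k$ we have
$J_{t}(b_{t+1})-J_{t}(b_{k+1})\leq2\max_{\Bm}|J_{t}-J_{k}|$. Since $\eps>0$,
Lemma~\ref{lem:parameters}(d) and \eqref{eq:Jlimit} imply
\begin{equation}\label{eq:stable}
\|\Pi(b_{t+1}-b_{k+1})\|^{2}\leq K\|\pi_{t}-\pi_{k}\|+o(1)
\quad\text{as }\min\{t,k\}\to\infty.
\end{equation}
Fix $\rho\in(0,1)$. Let $k_{1}=1$ and $k_{i+1}=\lceil(1+\rho)k_{i}\rceil$, and
let $k(t)$ be the largest $k_{i}\leq t$. For each $l$, at most $\rho l$
indices $t$ satisfy $k(t)<l\leq t$. Hence \eqref{eq:variation} gives
$\sum_{t\leq n}\|\pi_{t}-\pi_{k(t)}\|\leq K\rho n$. By \eqref{eq:kernel},
\eqref{eq:stable}, and the Cauchy--Schwarz inequality, replacing every
$b_{t+1}$ by $b_{k(t)+1}$ changes $\Xi_{n}$ by at most $K\sqrt\rho\,n+o(n)$,
with $K$ independent of $\rho$. After this replacement the block starting
at $k_{i}$ contributes $o(k_{i})$, because $\sum_{t\leq l}(x_{t}-\mu)=o(l)$.
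Also $\sum_{k_{i}\leq n}k_{i}\leq(1+1/\rho)n$. Therefore
$\limsup|\Xi_{n}|/n\leq K\sqrt\rho$, and we let $\rho\to0$.

\emph{Step 2: $M_{n}\to c$.} Put
\[
z_{n}=M_{n}-c,\qquad u_{n}=\ip{b_{n+1}-b^{*}}{\mu},\qquad
\Delta_{n}=L(b^{*})-L(b_{n+1})\geq0.
\]
From $J_{n}(b_{n+1})\geq J_{n}(b^{*})$ and \eqref{eq:Jlimit},
$\Delta_{n}\leq\alpha s_{n}u_{n}^{2}-2\alpha(s_{n}+\eta_{n})z_{n}u_{n}+o(1)$.
By \eqref{eq:curvature} and Lemma~\ref{lem:growth},
$\alpha s_{n}u_{n}^{2}\leq\Delta_{n}/(1+\eps)+o(1)$. Thus
\begin{equation}\label{eq:feedback}
\frac{\eps}{1+\eps}\Delta_{n}+2\alpha(s_{n}+\eta_{n})z_{n}u_{n}\leq o(1).
\end{equation}
As $s_{n}+\eta_{n}\geq\frac12$, it follows that $(z_{n}u_{n})_{+}\to0$. Moreover,
\[
(t+1)z_{t+1}-tz_{t}=u_{t}+\ip{b_{t+1}}{x_{t+1}-\mu}.
\]
Fix $\rho>0$. If $z_{n}>\rho$, let $k$ be the least index such that
$z_{t}>\rho$ for all $t\in[k,n]$. Then $kz_{k}\leq\rho k+K$, and summing from
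$k$ to $n-1$ gives
\[
nz_{n}\leq\rho n+K+\frac1\rho\sum_{t\leq n}(z_{t}u_{t})_{+}
+2\max_{t\leq n}|\Xi_{t}|=\rho n+o(n).
\]
So $\limsup z_{n}\leq0$. The same argument for $(-z_{n},-u_{n})$ gives
$\liminf z_{n}\geq0$.

\emph{Step 3: conclusion.} Now \eqref{eq:feedback} gives $\Delta_{n}\to0$.
By Lemma~\ref{lem:growth}, $d_{t}=b_{t}-b^{*}$ satisfies $\Pi d_{t}\to0$ and
$\ip{d_{t}}{\mu}\to0$. Since
\[
\ip{d_{t}}{x_{t}}=\ip{d_{t}}{\mu}+\ip{\Pi d_{t}}{x_{t}-\mu}
+\ip{d_{t}}{(I-\Pi)(x_{t}-\mu)},
\]
\eqref{eq:kernel} yields \eqref{eq:tracking}. Hence $M_{n}\to c$ and
$V_{n}\to\ip{b^{*}}{\Sigma b^{*}}$, which gives the limits of $U_{n}$ and
$Sh_{n}$. The claims on $W_{n}$ follow because the logarithm is bounded and
Lipschitz on compact subsets of $(0,\infty)$.
\end{proof}

Part~(c) contains the conclusions of \citet[Theorem~1]{Lam2024} for the new
strategies, while (a) and (b) apply where no limiting distribution exists.
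By (a), convergence of the single scalar $c_{n}$ is enough for consistency.
By (b), with $\eps=0$, even this is unnecessary if the means converge and
$\theta\leq1$: the covariances and the best portfolio may then oscillate
forever. For $0<\eps<1$, version~II satisfies (c) and is still consistent
whenever the means converge and $\theta^{2}\leq(1-\eps)/(1+\eps)$.

\subsection{Optimality of the bounds and threshold for consistency}

\textbf{A family of regimes}. Fix $\omega_{0}>0$, and let
$\zeta_{1},\dots,\zeta_{m}$ be independent uniform signs. For $k>0$,
$v\in[0,\omega_{0}]$, and $g\geq0$, let $Q(k,v,g)$ be the law of the vector $X$
with
\begin{gather*}
X_{1}=\beta+g+\zeta_{1}+\sqrt k\Big(\frac{1}{2\alpha k}-v\Big)\zeta_{2},\\
X_{2}=X_{1}+\omega_{0}(1+\sqrt k\,\zeta_{2}),\qquad
X_{j}=X_{1}+\zeta_{j}\quad(3\leq j\leq m).
\end{gather*}
We use two regimes at a time, with a common $\beta$ large enough to make all
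returns positive. The covariance is positive definite, since
$\zeta\mapsto X$ is an invertible affine map. A portfolio $b$ with
$u\coloneqq\omega_{0}b_{2}$ has mean $\beta+g+u$ and variance
$1+k\big(u-v+\frac{1}{2\alpha k}\big)^{2}+\sum_{j\geq3}b_{j}^{2}$. Its utility
is therefore
\begin{equation}\label{eq:regime}
C-\alpha k(u-v)^{2}-\alpha\sum_{j\geq3}b_{j}^{2},\qquad
C\coloneqq\beta+g+v-\alpha-\frac{1}{4\alpha k}.
\end{equation}
We also use the following identity. If two laws of a scalar return, with
means $M',M''$ and utilities $U',U''$, are mixed with weights $1-\lambda$ and
$\lambda$, the mixture has utility
\begin{equation}\label{eq:pool}
(1-\lambda)U'+\lambda U''-\alpha\lambda(1-\lambda)(M''-M')^{2}.
\end{equation}
For a strategy, write $u_{t}\coloneqq\omega_{0}b_{t,2}$. A bar denotes an
average over a block of periods.

\begin{lem}\label{lem:market}
Let $0<k_{0}\leq k_{1}$, $q\in(0,1)$, and $v,g\geq0$ with
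$v+qg\leq\omega_{0}$. Put $Q_{0}=Q(k_{0},0,0)$ and $Q_{1}=Q(k_{1},v,g)$.
Suppose a strategy is consistent in every market with $P_{n}\to Q_{0}$. Then
there is a market with $\theta\leq k_{0}^{-1/2}$ and $\omega\leq\omega_{0}$,
and with convergent means if $g=0$, that contains infinitely many blocks at
whose ends
\begin{equation}\label{eq:lower}
\begin{split}
\frac{R_{n}}{\alpha}\geq{}&qk_{1}\overline{(u-v)^{2}}
+q(1-q)(2g\bar u+\bar u^{2})\\
&-\min_{0\leq z\leq\omega_{0}}\big\{(1-q)k_{0}z^{2}+qk_{1}(z-v)^{2}\big\}-o(1).
\end{split}
\end{equation}
\end{lem}
\begin{proof}
\emph{Typical continuations.} After any finite history, feed the strategy
independent draws from one of the two regimes, written $Q(k,v',g')$.
Consider $y_{t}$, $y_{t}^{2}$, and the indicators of the finitely many atoms,
each minus its conditional expectation. These are bounded martingale
differences. By the Azuma--Hoeffding inequality and a union bound, there is
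a $K$, independent of the history, such that with positive probability all
their sums over the first $l$ draws are at most $Kl^{2/3}$ in absolute
value, simultaneously for all $l$. Call such a realization \emph{typical}.

The first $l$ terms of a typical continuation have an empirical
distribution within $Kl^{-1/3}$ of the regime in total variation. Up to an
error of the same order, the strategy's variance over these terms is the
average of its conditional variances plus the empirical variance of its
conditional means. The latter is nonnegative. So by \eqref{eq:regime} its
mean $\hat M$ and utility $\hat U$ over these terms satisfy
\begin{equation}\label{eq:block}
|\hat M-\beta-g'-\bar u|\leq Kl^{-1/3},\qquad
\hat U\leq C-\alpha k\overline{(u-v')^{2}}+Kl^{-1/3}.
\end{equation}

\emph{Construction.} Let $C_{0},C_{1}$ be the constants \eqref{eq:regime} of
the two regimes. At stage $i$, extend the history built so far by a typical
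continuation from $Q_{0}$. Along this infinite continuation
$P_{n}\to Q_{0}$ and $L_{n}(b_{n}^{*})\to C_{0}$. Consistency and
\eqref{eq:block} then force $\bar u\to0$. Cut the continuation at a length
$N_{i}$ for which $\bar u\leq1/i$ and $N_{i}\geq i(1+T_{i})$, where $T_{i}$ is
the length of the history before the stage. Call this the \emph{calm
block}. Then append the first $\lceil qN_{i}/(1-q)\rceil$ terms of a typical
continuation from $Q_{1}$, and call them the \emph{burst}. Repeating the
stages defines a bounded sequence.

\emph{Characteristics of the market.} Let $q_{n}$ be the fraction of burst
periods up to time $n$, and let $Q_{\lambda}=(1-\lambda)Q_{0}+\lambda Q_{1}$.
By construction $\limsup q_{n}\leq q$. The total variation distance between
$P_{n}$ and $Q_{q_{n}}$ is at most $Kn^{-1}\sum l^{2/3}$, the sum running over
the lengths of the blocks up to time $n$. It tends to zero because the
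lengths of completed blocks tend to infinity. So every limit point of
$P_{n}$ is some $Q_{\lambda}$ with $\lambda\leq q$, and has positive definite
covariance.

A zero-cost $d$ has mean $\omega_{0}d_{2}$ and variance at least
$k_{0}\omega_{0}^{2}d_{2}^{2}$ in both regimes, hence also under
$Q_{\lambda}$. Thus $\theta\leq k_{0}^{-1/2}$. By \eqref{eq:regime} and
\eqref{eq:pool}, a constant portfolio has, under $Q_{\lambda}$, the utility
\begin{equation}\label{eq:mixture}
(1-\lambda)C_{0}+\lambda C_{1}-\alpha\Big(\lambda(1-\lambda)g^{2}
+(1-\lambda)k_{0}u^{2}+\lambda k_{1}(u-v)^{2}+\sum_{j\geq3}b_{j}^{2}\Big).
\end{equation}
The maximizer has $u\in[0,v]$, so its mean $\beta+\lambda g+u$ lies in
$[\beta,\beta+qg+v]$. Continuity of $c$ gives $\omega\leq\omega_{0}$. If
$g=0$, the regimes have the same mean vector, so $\mu_{n}$ converges.

\emph{Regret.} At the end of the $i$-th burst, the earlier stages have
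weight at most $1/i$, and the calm block has mean return $\beta+o(1)$. By
\eqref{eq:pool} and \eqref{eq:block}, with bars referring to the burst,
\[
U_{n}\leq(1-q)C_{0}+qC_{1}-\alpha qk_{1}\overline{(u-v)^{2}}
-\alpha q(1-q)(g+\bar u)^{2}+o(1).
\]
At the same times, $L_{n}(b_{n}^{*})$ tends to the maximum of
\eqref{eq:mixture} with $\lambda=q$. Subtracting gives \eqref{eq:lower}.
\end{proof}

\begin{thm}\label{thm:lower}
Let $m\geq2$, $\alpha>0$, $\theta_{0}\in(0,\infty]$, and $\omega_{0}>0$. Let
$\mathcal{S}$ be the set of strategies that are consistent in every
convergent market. Let $\mathcal{X}$ be the set of markets with
$\theta\leq\theta_{0}$ and $\omega\leq\omega_{0}$, and let $\mathcal{X}'$ be
its subset where $\mu_{n}$ converges. Then
\begin{align*}
\min_{\mathcal{S}}\,\sup_{\mathcal{X}}\,\limsup_{n\to\infty}R_{n}
&=\frac{\alpha\omega_{0}^{2}}{2+\theta_{0}^{-2}},\\
\min_{\mathcal{S}}\,\sup_{\mathcal{X}'}\,\limsup_{n\to\infty}R_{n}
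&=\frac{\alpha\omega_{0}^{2}}{4}\big(1-\theta_{0}^{-2}\big)_{+}^{2}.
\end{align*}
Versions~I and~II with $\eps=0$ attain the respective minima,
simultaneously for all $(\theta_{0},\omega_{0})$.
\end{thm}
\begin{proof}
Convergent markets have $\omega=0$. So by Theorem~\ref{thm:upper} both
versions belong to $\mathcal{S}$ and give the upper bounds. The classes of
markets increase with $\theta_{0}$, so it suffices to prove the lower bounds
for finite $\theta_{0}$.

Fix a strategy in $\mathcal{S}$ and apply Lemma~\ref{lem:market} with
$k_{0}=\theta_{0}^{-2}$. In \eqref{eq:lower}, use
$\overline{(u-v)^{2}}\geq(\bar u-v)^{2}$ and bound the minimum by its value
at $z=v$. This gives a market in $\mathcal{X}$ with
\[
\limsup_{n\to\infty}\frac{R_{n}}{\alpha}\geq
\min_{0\leq z\leq\omega_{0}}\big\{qk_{1}(z-v)^{2}+q(1-q)(2gz+z^{2})\big\}
-(1-q)k_{0}v^{2}.
\]
As $k_{1}\to\infty$, the right-hand side tends to
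\begin{equation}\label{eq:value}
(1-q)\big(2qgv+(q-k_{0})v^{2}\big).
\end{equation}
For the first formula, take $v=\omega_{0}/(2+k_{0})$ and
$g=(\omega_{0}-v)/q$. As $q\to0$, \eqref{eq:value} tends to
$2\omega_{0}v-(2+k_{0})v^{2}=\omega_{0}^{2}/(2+k_{0})$.

For the second, take $g=0$ and $v=\omega_{0}$. The market then lies in
$\mathcal{X}'$, and \eqref{eq:value} equals $(1-q)(q-k_{0})\omega_{0}^{2}$. If
$k_{0}<1$, the choice $q=(1+k_{0})/2$ gives $\omega_{0}^{2}(1-k_{0})^{2}/4$. If
$k_{0}\geq1$, letting $q\to1$ gives zero.
\end{proof}

\begin{cor}\label{cor:threshold}
Let $\theta_{0}>0$. There is a strategy that is consistent in every market
with convergent means and $\theta\leq\theta_{0}$ if and only if
$\theta_{0}\leq1$.
\end{cor}
\begin{proof}
For $\theta_{0}\leq1$, use Theorem~\ref{thm:upper}(b) with $\eps=0$. For the
converse we may take $1<\theta_{0}<\infty$. The lower bound above used
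consistency only in markets with $P_{n}\to Q_{0}$. These have convergent
means and $\theta\leq\theta_{0}$. So a strategy consistent on the whole class
would have positive limiting regret in some market of that class.
\end{proof}

\begin{rem*}
The suprema in Theorem~\ref{thm:lower} range over markets with any finite
bound $D$. However, for fixed $k_{0}$, $k_{1}$, and $q$, the regimes used
satisfy $|X_{j}-\beta|\leq2+\theta_{0}/(2\alpha)+O(\omega_{0})$. Hence, for
finite $\theta_{0}$, the coefficients of $\omega_{0}^{2}$ remain optimal as
$\omega_{0}\to0$ under a prescribed bound on returns, provided it is large
enough in terms of $m$, $\alpha$, and $\theta_{0}$.
\end{rem*}

Finally, the positive half of Corollary~\ref{cor:threshold} cannot be
obtained by a better analysis of the plug-in strategy.

\begin{prop}
For all finite $\theta_{0},\omega_{0}>0$, there is a market with convergent
means, $\theta\leq\theta_{0}$, and $\omega\leq\omega_{0}$ in which the plug-in
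strategy has
$\limsup_{n}R_{n}\geq\frac{\alpha}{4}(1-\log2)^{2}\omega_{0}^{2}$.
\end{prop}
\begin{proof}
By Lam's theorem, Lemma~\ref{lem:market} applies to the plug-in strategy.
Take $k_{0}=k_{1}=\theta_{0}^{-2}$, $v=\omega_{0}$, $g=0$, and $q=\frac12$. The
unique maximizer of \eqref{eq:mixture} has $u=\lambda\omega_{0}$, so
$u_{t}=\omega_{0}q_{t}+o(1)$. In the $l$-th period of the $i$-th burst,
$q_{t}=l/(N_{i}+l)+o(1)$ uniformly in $l$. Over the bursts, therefore,
\[
\bar u\to\omega_{0}\int_{0}^{1}\frac{z\,dz}{1+z}=\omega_{0}(1-\log2),\qquad
\overline{(u-v)^{2}}\to\omega_{0}^{2}\int_{0}^{1}\frac{dz}{(1+z)^{2}}
=\frac{\omega_{0}^{2}}{2}.
\]
The minimum in \eqref{eq:lower} is $k_{0}\omega_{0}^{2}/4$ and cancels the
limit of the first term. What remains is
$\frac14\omega_{0}^{2}(1-\log2)^{2}$.
\end{proof}

\section{Universality of strategies in non-stationary market}

Theorem~\ref{thm:upper} holds sequence by sequence, so it applies to any
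process whose paths meet its conditions. In part~(a) below, volatility may
depend on time and on the past in any way, subject only to a floor.

\begin{cor}
Let $\{X_{n}\}$ be a uniformly bounded process of positive returns, adapted
to a filtration $\{\mathcal{F}_{n}\}$.
\begin{enumerate}
\item Suppose that, almost surely,
$n^{-1}\sum_{t\leq n}\mathbb{E}(X_{t}\mid\mathcal{F}_{t-1})\to\mu$ and
$\operatorname{Cov}(X_{t}\mid\mathcal{F}_{t-1})\succeq\Sigma_{0}$ for all $t$,
where $\Sigma_{0}$ is positive definite and $\theta(\mu,\Sigma_{0})\leq1$.
Then version~II with $\eps=0$ is consistent almost surely.
\item If the process is stationary and $\eps>0$, then the conclusions of
Theorem~\ref{thm:upper}(c) hold almost surely, with the moments of $X_{1}$
conditional on the invariant $\sigma$-field. Redundant assets are allowed.
\end{enumerate}
\end{cor}
\begin{proof}
For (a), apply the strong law for bounded martingale differences to $X_{t}$
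and $X_{t}X_{t}^{\top}$. Almost surely $\mu_{n}\to\mu$, and up to $o(1)$ the
matrix $\Sigma_{n}$ is the average of the conditional covariances plus the
empirical covariance of the conditional means. Hence
$\Sigma_{n}\succeq(1-o(1))\Sigma_{0}$, so $\theta\leq1$ and
Theorem~\ref{thm:upper}(b) applies. For (b), the first two empirical moments
converge almost surely by Birkhoff's ergodic theorem.
\end{proof}

\section{Concluding remarks and potential extensions}

Online M-V selection does not need a limiting distribution. For an investor
who wants to remain consistent in convergent markets, the worst-case cost of
non-convergence is $\alpha\omega^{2}/(2+\theta^{-2})$. It falls to
$\frac{\alpha}{4}\omega^{2}(1-\theta^{-2})_{+}^{2}$ when the means settle. In
particular, changing covariances alone cost nothing as long as no zero-cost
position has a long-run Sharpe ratio above one per period.

Some questions remain. The two optimal bounds are attained by different
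versions of the algorithm, and we do not know whether one strategy attains
both. The exact constants are attained at $\eps=0$ and approached as
$\eps\to0$, whereas the tracking property \eqref{eq:tracking} is proved only
for $\eps>0$. When the moments do not converge, our guarantees concern the
utility, and not the Sharpe ratio or the growth rate. Finally, the results
are asymptotic and the parameters adapt slowly, so the best finite-horizon
error terms are still to be found.

\end{document}
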